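# The Incomparability of PATH-WL and k-WL: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Graziani et al. (2024), which states that their path-based color refinement PATH-WL is incomparable to $k$-WL for every $k\ge 3$. The original proof depends on the classification of the subgraph counts that $k$-WL determines. We replace this classification by one signed count of paths in a standard family of $k$-WL-equivalent graphs. All terms cancel except those that come from Euler tours of a clique, and these have a common sign. The only external fact we use is Euler's theorem. The argument also covers PATH-WL without distance information.

## 1. Introduction

We revisit the relation between *paths* and the Weisfeiler-Leman hierarchy. The expressivity of a graph neural network is usually measured against the $k$-WL tests, which color $k$-tuples of nodes. To analyze networks that aggregate along paths, Graziani et al. (2024) introduced $d$-PATH-WL$^\ell$. This test colors a node by the paths of length at most $\ell$ that start there, annotated with distances up to $d$. Their main result (Theorem 4.3 of their paper) is that the two hierarchies are incomparable for $d\ge1$ and $k\ge3$. The hard direction requires two $k$-WL-equivalent graphs that paths can tell apart. We obtain them by an elementary computation.

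**Related work.** Graziani et al. (2024) use Euler tours to show that a long cycle has a large clique as a homomorphic image. They then apply Neuen (2024, Theorem 1.3), who characterizes the subgraph counts determined by $k$-WL through hereditary tree-width. That theorem carries the difficulty. Its proof combines oddomorphisms (Roberson, 2022), the cops-and-robber characterization of tree-width (Seymour & Thomas, 1993), and the description of $k$-WL by homomorphism counts (Dvořák, 2010). It also needs the homomorphism expansion of subgraph counts (Curticapean et al., 2017) and a lemma that isolates the terms of this expansion (Seppelt, 2023). A second route is the result that $k$-WL cannot detect long cycles (Dawar, 1998; Arvind et al., 2020), which is derived from the theorem of Cai et al. (1992) by logical reductions. For $k=3$, explicit cycle and path counts were tabulated by Fürer (2017) and Arvind et al. (2020).

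Several of our ingredients are known.

- Our graphs are those of Cai et al. (1992) over a clique, in the form used by Fürer (2001), Roberson (2022) and Yan et al. (2024). We reprove their $k$-WL-equivalence by turning the game strategy of Pikhurko & Verbitsky (2026, Lemma 7) into an induction on colors.
- Signed combinations of such graphs act as filters for patterns in Curticapean (2024). Sums over signings are used to count Euler tours in Luo (2025).
- Lemma 4.3 is a special case of the sieve of Li & Wan (2010). We prove it directly.
- The idea of using Euler tours of a clique comes from Graziani et al. (2024). So does the pair of graphs for the easy direction, which they adapt from Papp & Wattenhofer (2022).

**Main contributions.** Our contribution is the direct path count of Proposition 4.4. It gives a proof of the incomparability theorem that uses no tree-width, homomorphism counts, logic, or games. The proof holds for uncolored graphs, for every $d\ge0$, and at both node and graph level. It is complete in Sections 3 and 4. Appendix A is not needed for the theorem. It shows that the same count also recovers the path length $k^2/2$ that Graziani et al. (2024) report for $d\geq 1$.

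## 2. Preliminaries

**Graph theory.** All graphs are finite, simple, and uncolored. A **walk** of length $\ell$ is a sequence $(v_0,\dots,v_\ell)$ in which consecutive nodes are adjacent. It is a **path** if its nodes are distinct. We write $p_\ell(G)$ for the number of paths of length $\ell$ in $G$. An **Euler trail** is a walk that traverses every edge exactly once. By Euler's theorem, a connected graph or multigraph with at most two nodes of odd degree has an Euler trail. In particular, the clique $K_n$ has one when $n$ is odd.

**Weisfeiler-Leman test.** As in Graziani et al. (2024), $k$-WL means the oblivious variant. HASH is a fixed injective function, shared by all graphs.

**Definition 2.1.** For a graph with node set $V$ and a tuple $\bar x\in V^k$, the color $c^{(0)}(\bar x)$ records which entries of $\bar x$ are equal and which are adjacent. Let $\bar x[j\leftarrow y]$ be $\bar x$ with its $j$-th entry replaced by $y$. Then

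$$c^{(i+1)}(\bar x)=\mathsf{HASH}\big(c^{(i)}(\bar x),M_1,\dots,M_k\big),\qquad M_j=\{\!\{c^{(i)}(\bar x[j\leftarrow y])\mid y\in V\}\!\}.$$

Replacing the entries one after another reaches every tuple exactly once. Hence, for any single tuple $\bar x$,

$$c^{(i+k)}(\bar x)\ \text{ determines }\ \{\!\{c^{(i)}(\bar y)\mid \bar y\in V^k\}\!\}.\tag{1}$$

**Path-based test.**

**Definition 2.2** (Graziani et al., 2024)**.** In $d$-PATH-WL$^\ell$, all nodes of an uncolored graph start with the same color. In each iteration, every path $(v_0,\dots,v_j)$ with $0\le j\le \ell$ is encoded as a sequence of pairs. The pair of $v_t$ consists of its current color and its distance from $v_0$, with a blank in place of any distance above $d$. The new color of $v$ is the HASH of the multiset of encodings of the paths that start at $v$.

Two graphs are **$T$-equivalent** for a test $T$ if their multisets of colors agree at every iteration. Otherwise $T$ **distinguishes** them. We write $T_1\not\sqsubseteq T_2$ if $T_1$ distinguishes some pair of $T_2$-equivalent graphs.

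## 3. Signed Cliques: A Family of k-WL-Equivalent Graphs

In this section, we define the graphs for the hard direction. Fix $n\ge3$. Let $B$ be the edge set of $K_n$, and let $B_u$ be the set of the $n-1$ edges at a node $u$. For a function $x$ with values $\pm1$ and a set $A$ of edges in its domain, put $x(A)=\prod_{e\in A}x(e)$.

**Definition 3.1.** The *fiber* of a node $u$ of $K_n$ is

$$V_u=\{x\colon B_u\to\{\pm1\}\mid x(B_u)=1\}.$$

For a *signing* $\tau\colon B\to\{\pm1\}$, the nodes of the graph $G_\tau$ are the elements of all fibers. Nodes $x\in V_u$ and $y\in V_v$ are adjacent if and only if $u\neq v$ and

$$x(uv)\,y(uv)=\tau(uv).$$

For example, if $n=3$, then $G_\tau$ consists of two triangles when $\tau(B)=1$ and is a hexagon otherwise.

Let $g\in V_u$, and let $\tau g$ be the signing obtained by multiplying $\tau$ by $g$ on $B_u$. The map that sends $x$ to $xg$ on $V_u$ and fixes all other nodes is an isomorphism $G_\tau\to G_{\tau g}$. Indeed, it multiplies both sides of each adjacency condition at $u$ by the same sign. We call this map *switching by $g$*.

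**Proposition 3.2.** *If $n>k$, all graphs $G_\tau$ are $k$-WL-equivalent.*

*Proof.* Write $c_\tau^{(i)}$ for the colors in $G_\tau$. Say that a tuple *occupies* $u$ if it has an entry in $V_u$. We prove the following by induction on $i$, for all $\sigma,\tau,\bar x$:

> If $\sigma$ and $\tau$ agree on all edges between nodes occupied by $\bar x$, then $c_\sigma^{(i)}(\bar x)=c_\tau^{(i)}(\bar x)$.

The case $i=0$ holds by Definition 3.1. For the step, we compare each multiset $M_j$ one fiber $V_u$ at a time. Let $S$ be the set of nodes occupied by the entries of $\bar x$ other than the $j$-th. If $u\in S$, let $g\in V_u$ be constantly $1$. If $u\notin S$, choose $g\in V_u$ with $g(uv)=\sigma(uv)\tau(uv)$ for all $v\in S$. This is possible because $|S|\le k-1<|B_u|$ leaves a spare coordinate to make $g(B_u)=1$.

In both cases, switching by $g$ fixes the entries other than the $j$-th, and $\tau g$ agrees with $\sigma$ on the edges inside $S\cup\{u\}$. So for every $y\in V_u$,

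$$c_\tau^{(i)}(\bar x[j\leftarrow y])=c_{\tau g}^{(i)}(\bar x[j\leftarrow yg])=c_\sigma^{(i)}(\bar x[j\leftarrow yg]),$$

first by isomorphism and then by induction. Since $y\mapsto yg$ permutes $V_u$, each $M_j$ is the same in both graphs. The old colors of $\bar x$ agree as well, which completes the induction.

A tuple $(x,\dots,x)$ satisfies the hypothesis for all $\sigma$ and $\tau$. The proposition now follows from (1). □

## 4. Separating the Two Hierarchies

In this section, we prove the incomparability theorem. Section 4.1 derives it from the fact that the graphs $G_\tau$ do not all have the same number of paths. Section 4.2 proves that fact. Table 1 lists the resulting separations.

*Table 1: Separations proved in this paper, for $k\ge 3$.*

| Result | Requirement | Reference |
|---|---|---|
| $d$-PATH-WL$^\ell\not\sqsubseteq k$-WL | $d\ge0$, $\ell\ge\binom n2$ for an odd $n>k$ | Thm. 4.1 (1) |
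| $k$-WL $\not\sqsubseteq d$-PATH-WL$^\ell$ | $d\ge0$, $\ell\ge1$ | Thm. 4.1 (2) |
| $d$-PATH-WL$^\ell\not\sqsubseteq k$-WL | $d\ge1$, $\ell\ge\lfloor k^2/2\rfloor$ | Cor. A.2 |

### 4.1. Comparison with k-WL

**Theorem 4.1.** *Let $d\ge0$ and $k\ge3$, and let $n>k$ be odd. Then:*

*(1) $d$-PATH-WL$^\ell\not\sqsubseteq k$-WL for every $\ell\ge\binom n2$, and one iteration of PATH-WL suffices;*

*(2) $k$-WL $\not\sqsubseteq d$-PATH-WL$^\ell$ for every $\ell\ge1$.*

*Proof.* (1) Let $m=\binom n2$. By Proposition 4.4 below, there are signings $\sigma,\tau$ with $p_m(G_\sigma)\ne p_m(G_\tau)$. After one iteration, the PATH-WL color of a node determines how many paths of length $m$ start there. So PATH-WL distinguishes the two graphs. They are $k$-WL-equivalent by Proposition 3.2.

(2) Let $G$ be a cycle on $4\ell+2$ nodes, and let $H$ consist of two disjoint cycles on $2\ell+1$ nodes each. In both graphs, every node starts exactly two paths of each length $1,\dots,\ell$. After $t$ steps, such a path is at distance $t$ from its start. By induction, all nodes of $G$ and $H$ share one PATH-WL color at each iteration.

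On the other hand, for any two positions $a\neq b$, the $k$-WL color $c^{(i)}(\bar x)$ determines whether $\operatorname{dist}(x_a,x_b)\le2^i$. This is clear for $i=0$. For the step, take a third position $j$. The multiset $M_j$ tells whether some $y$ is within distance $2^i$ of both $x_a$ and $x_b$, that is, whether $\operatorname{dist}(x_a,x_b)\le2^{i+1}$. For large $i$, a tuple that meets both components of $H$ therefore has a color that does not occur in the connected graph $G$. □

*Remark 4.2.* Both parts also hold at node level, where $k$-WL gives a node $x$ the color of $(x,\dots,x)$. In the first part, some node starts different numbers of paths of length $m$ in $G_\sigma$ and $G_\tau$, while its $k$-WL colors agree by the proof of Proposition 3.2. In the second part, $k$-WL separates every node of $G$ from every node of $H$ by Equation (1).

### 4.2. Counting Paths

The nodes of a path must be distinct. The next lemma accounts for this condition inside one fiber.

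**Lemma 4.3.** *If $A_1,\dots,A_r$ partition $B_u$ into nonempty sets, then*

$$F(A_1,\dots,A_r):=\sum_{\substack{x_1,\dots,x_r\in V_u\\ \text{distinct}}}x_1(A_1)\cdots x_r(A_r)=(-1)^{r-1}(r-1)!\,|V_u|.$$

*Proof.* For $r=1$, every term is $1$. Let $r\ge2$. Negating one fixed coordinate in $A_1$ and one in $A_r$ permutes $V_u$ and changes the sign of $x(A_r)$. Thus $\sum_{x\in V_u}x(A_r)=0$. For fixed distinct $x_1,\dots,x_{r-1}$, the sum of $x_r(A_r)$ over the remaining nodes $x_r$ is therefore $-\sum_{j<r}x_j(A_r)$. This gives

$$F(A_1,\dots,A_r)=-\sum_{j<r}F(A_1,\dots,A_j\cup A_r,\dots,A_{r-1}),$$

and the formula follows by induction. □

**Proposition 4.4.** *Let $n\ge3$ be odd and $m=\binom n2$. Then $p_m(G_\tau)$ is not the same for all signings $\tau$.*

*Proof.* Since $\sum_\tau\tau(B)=0$, it suffices to show that

$$D:=\sum_\tau\tau(B)\,p_m(G_\tau)\neq0.$$

Consider a walk $(u_0,\dots,u_m)$ in $K_n$, with edges $e_i=u_{i-1}u_i$. A *lift* of this walk is a sequence $(x_0,\dots,x_m)$ of distinct nodes with $x_i\in V_{u_i}$. Every path of length $m$ in $G_\tau$ is a lift of exactly one walk, and a lift is a path in $G_\tau$ if and only if

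$$\tau(e_i)=x_{i-1}(e_i)\,x_i(e_i)\qquad\text{for }i=1,\dots,m.\tag{2}$$

Hence each lift contributes to $D$ the sum of $\tau(B)$ over the solutions $\tau$ of (2).

If the walk misses an edge $e$, its lifts contribute zero, because negating $\tau(e)$ pairs up solutions of opposite sign.

Otherwise the walk is an Euler trail, as $K_n$ has exactly $m$ edges. Then (2) has exactly one solution, and the lift contributes

$$\prod_{i=1}^m x_{i-1}(e_i)\,x_i(e_i)=\prod_{i=0}^m x_i(A_i),$$

where $A_0=\{e_1\}$, $A_m=\{e_m\}$, and $A_i=\{e_i,e_{i+1}\}$ otherwise. Let $r_u$ be the number of indices $i$ with $u_i=u$. The corresponding $r_u$ sets $A_i$ partition $B_u$. Nodes of different fibers are always distinct, so the sum over all lifts of the trail factors over the fibers. By Lemma 4.3, it equals

$$\prod_u(-1)^{r_u-1}(r_u-1)!\,|V_u|.$$

Since $\sum_u r_u=m+1$, this nonzero number has the sign $(-1)^{m+1-n}$ for every Euler trail. At least one Euler trail exists because $n$ is odd. Hence $D\ne0$. □

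## 5. Conclusion and Future Work

We proved that PATH-WL and $k$-WL are incomparable, starting from the definitions of the two tests. The $k$-WL test cannot tell the signings of a large clique apart, while the number of long paths depends on the signing.

**Limitations.** Our argument does not give the classification of Neuen (2024), which covers all patterns and from which the case $d=0$ can also be deduced. Our graphs have $n2^{n-2}$ nodes, and we do not claim that a quadratic path length is optimal.

**Future work.** It would be interesting to find an equally short argument that gives smaller graphs and shorter paths.

## A. How long do the paths have to be?

In this appendix, we shorten the paths for $d\ge1$. We first extend Proposition 4.4 to even $n$.

**Proposition A.1.** *Let $n\ge4$ be even and $m=n^2/2-1$. Let $W$ be the number of walks of length $m$ in $K_n$ that use every edge. Then*

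$$\sum_\tau\tau(B)\,p_m(G_\tau)=W\cdot\big((n/2-1)!\;2^{n-2}\big)^n>0.$$

*Proof.* Doubling $n/2-1$ disjoint edges of $K_n$ gives a multigraph with $m$ edges and two nodes of odd degree. So $W>0$ by Euler's theorem.

As in Proposition 4.4, only walks that use every edge contribute. Such a walk visits each node at least $n/2$ times, because one visit accounts for at most two of its $n-1$ edges. There are $n^2/2$ visits in total, so each node is visited exactly $n/2$ times. At most $n$ steps are then incident with any node, so no edge is traversed more than twice.

For a lift of this walk, put $a_i=x_{i-1}(e_i)x_i(e_i)$. The sum of $\tau(B)$ over the solutions of (2) factors over the edges. An edge used only at step $i$ gives the factor $a_i$, and an edge used at steps $i$ and $j$ gives $(a_i+a_j)/2$. The contribution of the lift is thus the average, over all ways to select one step per edge, of the product of the selected $a_i$.

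Fix a selection, and let $A_i$ be the set of edges whose selected step is $i$ or $i+1$. The product is again $\prod_i x_i(A_i)$. The $n/2$ sets $A_i$ with $u_i=u$ are disjoint, have size at most two, and cover the $n-1$ edges of $B_u$. Hence none is empty. By Lemma 4.3, the sum over all lifts is $\big((-1)^{n/2-1}(n/2-1)!\,2^{n-2}\big)^n$ for every walk and selection. The sign disappears because $n$ is even. □

**Corollary A.2.** *For $d\ge1$, $k\ge3$ and $\ell\ge\lfloor k^2/2\rfloor$, one iteration of $d$-PATH-WL$^\ell$ distinguishes two $k$-WL-equivalent graphs.*

*Proof.* Switching preserves $\tau(B)$ and can negate $\tau$ on any two edges with a common endpoint. Repeating this negates any even set of edges. So, up to isomorphism, $G_\tau$ depends only on $n$ and $s=\tau(B)$, and we denote it by $G_n^s$. Let $m=\binom k2$ for odd $k$ and $m=k^2/2-1$ for even $k$. Then $m+1\le\ell$, and Propositions 4.4 and A.1 give $p_m(G_k^+)\ne p_m(G_k^-)$.

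We claim that the neighbors of any node $x\in V_w$ of $G_{k+1}^s$ induce a copy of $G_k^s$. Switching by $x$ makes $x$ constantly $1$. One switching in each other fiber then makes $\tau=1$ on $B_w$. The neighbors of $x$ are now the nodes $y\in V_u$ with $u\ne w$ and $y(uw)=1$. Deleting the coordinate $uw$ gives the claimed isomorphism.

Consequently, each node of $G_{k+1}^s$ starts exactly $p_m(G_k^s)$ paths of length $m+1$ whose other nodes all carry the distance label $1$. So one iteration distinguishes $G_{k+1}^+$ from $G_{k+1}^-$. These graphs are $k$-WL-equivalent by Proposition 3.2. □

*Remark A.3.* The formula can be checked against published counts. The graphs $G_4^+$ and $G_4^-$ are the $4\times4$ rook's graph and the Shrikhande graph (Yan et al., 2024, Remark B.5). For $n=4$ we have $m=7$ and $W=264$, from six choices of the doubled edge, two choices of the starting node, and 22 walks for each. Proposition A.1 gives

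$$p_7(G_4^+)-p_7(G_4^-)=264\cdot4^4/2^5=2112,$$

which is $1056$ undirected paths. This agrees with the counts $275616$ and $274560$ in Arvind et al. (2020, Figure 2 of the arXiv version).
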